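# Rigid Quasisublattices and Unbreakable Ties in Lattice Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A quasisublattice is a subset of a lattice that contains the meet or the join of any two of its elements. Li Calzi and Veinott showed that subextremal functions have quasisublattice level sets, and that their five subextremal variants coincide in the absence of ties. This paper determines how far ties can be broken.

For each fixed finite modular lattice $M$ with at least two elements, we construct a quasisublattice of $M^n$ of density $1-o(1)$, as $n\to\infty$, inside which every quasisublattice differs from a sublattice by a set of density $o(1)$. This yields sharp bounds on the fraction of a finite quasisublattice that must be deleted to leave a smaller one. The worst case is asymptotically $1/4$ in distributive lattices and is arbitrarily close to $1$ in modular lattices.

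For large $n$, there is also a two-valued subextremal function on $\{0,1\}^n$ all of whose subextremal refinements are constant off an exponentially small fraction of the cube. If refinements need only have quasisublattice level sets, the ties of every subextremal function can be cut to a quarter of the cube, and this is asymptotically best possible.

## 1. Introduction

The conclusions of ordinal lattice programming depend on how ties are treated. Li Calzi and Veinott (1992) characterized five classes of functions by five ways of comparing sets of minimizers. The largest consists of the subextremal functions. Another consists of the quasisubmodular functions, the minimization counterpart of the class of Milgrom and Shannon (1994). Murota and Shioura (2003) and Fujishige and Mizutani (2026) have studied these and related conditions in discrete optimization.

Three results of Li Calzi and Veinott concern us. The subextremal class is closed under increasing transformations and limits, both of which can create ties (their Corollary 7). The five classes agree on one-to-one functions (Corollary 8). And the level sets of a subextremal function are quasisublattices (Lemma 10). It is natural to hope that ties can always be removed by a small perturbation within the class, which would make the strongest of the five comparisons available. Failing that, one might try to remove most ties while keeping the level sets quasisublattices.

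The closest earlier work comes from the theory of tangles. Elbracht, Kneip and Teegen (2021b) found a quasisublattice of $\{0,1\}^6$ that is not a level set of a subadditive (submodular) function. Their obstruction is a cycle of six dependencies. Read ordinally, it already gives six points that are tied in every subextremal perturbation. The same authors (2021a) call quasisublattices *woven* and pose the *unravelling problem*: can one always delete a single point from a nonempty quasisublattice of a finite Boolean lattice and leave a quasisublattice? They show that one can for level sets of subadditive functions, and that the analogous assertion fails in a nondistributive lattice.

Our results imply a negative answer, but their purpose is to find the exact extent of the failure. Section 2 gives the construction and shows that a tie covering almost the whole cube can survive every small subextremal perturbation. Section 3 proves the main theorem: inside the quasisublattice constructed, closure under "meet or join" is asymptotically the same as closure under "meet and join." Section 4 deduces the sharp constants $1/4$ and $1$. The results are asymptotic, and we do not try to make the dimension small.

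## 2. Subextremal Functions with Unbreakable Ties

Lattices are finite and functions are real-valued. Meets and joins are taken in the ambient lattice, and the empty set counts as a sublattice. Write $\mu$ for density, i.e., the uniform probability measure. Call $s\wedge\sigma$ and $s\vee\sigma$ the *corners* of $s,\sigma$. Thus a *quasisublattice* contains a corner of each pair of its elements. A *quasisublattice function* is one whose level sets $\{f\le t\}$ are quasisublattices.

A function $f$ is *subextremal* if, for each $s,\sigma$, either both corners have value at most $f(s)\vee f(\sigma)$ or some corner has value at most $f(s)\wedge f(\sigma)$. By Theorem 1 of Li Calzi and Veinott, this is so if and only if no pair satisfies

$$f(s)<f(s\vee\sigma)\quad\text{and}\quad f(\sigma)<f(s\wedge\sigma). \tag{1}$$

By their Theorems 2 and 3, $f$ is *join-* (resp., *meet-*) *subextremal* if and only if no incomparable pair satisfies (1) with the second (resp., first) inequality weakened to $\le$. The remaining two variants have both properties.

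Call $g$ a *refinement* of $f$ if $f(s)<f(\sigma)$ implies $g(s)<g(\sigma)$. Every small enough perturbation of $f$ is a refinement. Conversely, a refinement $g$ orders the lattice exactly as $f+\epsilon g$ does for $\epsilon>0$. A *tie* of a function is a set on which it is constant.

**A Ring in $\Re^3$.** Distances in $\Re^3$ are in the maximum norm. Put $\eta=1/24$ and $\theta=\eta/3$. The map
$$\rho(x_1,x_2,x_3)=(3-x_3,\,3-x_1,\,3-x_2)$$
is an order-reversing affine isometry of period six. Table 1 lists two of its orbits, indexed modulo six.

**Table 1. Two Orbits of $\rho$**

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $z_i$ | (1,2,1) | (2,2,1) | (2,1,1) | (2,1,2) | (1,1,2) | (1,2,2) |
| $y_i$ | (0,2,1) | (2,3,1) | (2,1,0) | (3,1,2) | (1,0,2) | (1,2,3) |

The step from $z_i$ to $z_{i+1}$ raises (resp., lowers) one coordinate by one if $i$ is even (resp., odd), and

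$$y_i+z_{i+1}=2z_i. \tag{2}$$

Pinwheels of this kind are familiar in the theory of separate convexity; see Aumann and Hart (1986) and Tartar (1993). What we need is a set that separates the two orbits with a margin and satisfies 2° below.

**Lemma 1. Separation of the Orbits.** *There is a set $H\subseteq\Re^3$ with the following properties.*

1° *$H$ contains every point within $\eta$ of some $y_i$, and no point within $\eta$ of any $z_i$.*

2° *If $u,u'\in H$, both $w$ and $w'$ lie in $[u,u']$, and $w+w'=u+u'$, then $w\in H$ or $w'\in H$.*

**Proof.** Let $R_i$ be the set of points within $\eta$ of the box with opposite vertices $y_i$ and $y_{i+1}$. Thus $R_i=\rho^iR_0$, where
$$R_0=[-\eta,2+\eta]\times[2-\eta,3+\eta]\times[1-\eta,1+\eta].$$
Put $\ell_0(x)=-x_1+3x_2+x_3-\frac{27}{4}$, $\ell_i=\ell_0\circ\rho^{-i}$ and $\phi_i=\min(\ell_i,3\ell_{i+1})$. Then $\ell_1(x)=-x_1+x_2-3x_3+\frac94$, so
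$$d(x)\equiv\ell_0(x)-3\ell_1(x)=2x_1+10x_3-\tfrac{27}{2}$$
is increasing. Define the $\rho$-invariant set
$$H=\bigcup_i\{x\in R_i:\phi_i(x)\ge0\}.$$

The second coordinate separates $R_0$ from $R_2$ and $R_3$, and the third separates it from $R_4$. On $R_0\cap R_1$ we have $x_1\ge2-\eta$ and $x_3\ge1-\eta$, so $d\ge0$. On $R_5\cap R_0$ we have $x_1,x_3\le1+\eta$, so $d<0$. By symmetry, only consecutive boxes meet, and $\phi_i=3\ell_{i+1}=3\phi_{i+1}$ on $R_i\cap R_{i+1}$. Hence

$$H\cap R_i=\{x\in R_i:\phi_i(x)\ge0\}. \tag{3}$$

1°. Points within $\eta$ of $y_0$ or $z_0$ lie in $R_5\cap R_0$, where $\phi_0=\ell_0$. Now $\ell_0(y_0)=\frac14$, $\ell_0(z_0)=-\frac34$, and a displacement of at most $\eta$ changes $\ell_0$ by at most $5\eta<\frac14$. Apply (3) and symmetry.

2°. Since $u$ and $u'$ each lie in a box, $u\ge y_i-\eta\mathbf 1$ for some even $i$ and $u'\le y_j+\eta\mathbf 1$ for some odd $j$. By integrality, $y_i\le y_j$, so Table 1 gives $j=i\pm1$. Thus all four points lie in one box. By applying a power of $\rho$, and exchanging $u,u'$ if the power is odd, we may take this box to be $R_0$.

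The function $\phi_0=3\ell_1+\min(d,0)$ is an affine function plus a concave function of $d$. Also, $d(w)$ and $d(w')$ lie between $d(u)$ and $d(u')$ and have the same sum. Therefore
$$\phi_0(w)+\phi_0(w')\ge\phi_0(u)+\phi_0(u')\ge0,$$
and (3) completes the proof. ∎

**The Quasisublattices $X(n,p)$.** Fix a modular lattice $M$ with least element $0$ and greatest element $1\ne0$. Let $r$ be its rank function, $h=r(1)$, and $\bar r\in(0,h)$ the average of $r$ on $M$. Let $L=M^n$ with $n\ge6$. Split the coordinates into blocks $V_1,V_2,V_3$ of sizes $n_k\ge n/4$. For $p>0$, define the *position* $\pi(s)\in\Re^3$ of $s\in L$ by
$$\pi(s)=z_0+\Big(\frac1{pn_k}\sum_{v\in V_k}\big(r(s_v)-\bar r\big)\Big)_{k=1,2,3}.$$
The map $\pi$ is increasing, and modularity gives

$$\pi(s\wedge\sigma)+\pi(s\vee\sigma)=\pi(s)+\pi(\sigma). \tag{4}$$

Put $X=X(n,p)=\{s:\pi(s)\notin H\}$. Let $C$ be the set of points with position within $\theta$ of $z_0$. Let $f_X$ equal $0$ on $X$ and $1$ elsewhere.

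**Lemma 2.** *The set $X$ is a quasisublattice, $f_X$ is subextremal, $C\subseteq X$, and $\mu(C)\ge1-6\exp(-\theta^2p^2n/2h^2)$.*

**Proof.** If both corners of $s,\sigma$ lie outside $X$, so does $s$ or $\sigma$, by (4) and 2° of Lemma 1. This proves the first assertion and, by (1), the second. The third follows from 1° of Lemma 1. The last is Hoeffding's inequality applied to each block. ∎

**Theorem 3. A Tie on Almost the Whole Cube.** *There is a $c>0$ such that, for all large $n$, some $\{0,1\}$-valued subextremal function $f$ on $\{0,1\}^n$ has the following properties.*

1° *There is a set of minimizers of $f$, of density at least $1-e^{-cn}$, that is a tie of every subextremal refinement of $f$.*

2° *No refinement of $f$ is join- or meet-subextremal.*

**Proof.** Take $M=\{0,1\}$, $p=1/10$ and $f=f_X$, and identify points with sets. By Lemma 2, $C$ has the required density. Let $g$ be a subextremal refinement of $f$, and suppose $s,s'\in C$ differ in one element $v$. We show that $g(s')\le g(s)$.

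Choose sets $T_k\subseteq V_k\setminus\{v\}$ of size $\lfloor pn_k\rfloor$, with $T_2\subseteq s$ and with $T_1,T_3$ disjoint from $s$. Starting from $s_0=s$, successively add $T_1$, delete $T_2$, add $T_3$, delete $T_1$, add $T_2$ and delete $T_3$. Also add $v$ at the first step if $v\in s'$, and delete it at the second step otherwise. This produces $s_0,\dots,s_6=s'$, with $\pi(s_i)$ within $\theta+O(1/n)$ of $z_i$. In particular, each $s_i$ occupies between one third and two thirds of each block, so there is room for all the sets chosen in this proof.

Suppose $i$ is even and the step from $s_i$ adds $T_k$. Choose $T'\subseteq s_i\cap V_k$ with $|T'|=|T_k|$, and put $\sigma=s_{i+1}\setminus T'$. Then $s_i$ and $\sigma$ are incomparable, with join $s_{i+1}$ and meet $s_i\setminus T'$. For large $n$, the positions of $\sigma$ and of the meet are within $\eta$ of $z_i$ and $y_i$ respectively. Thus $\sigma\in X$ and $s_i\wedge\sigma\notin X$, whence $g(\sigma)<g(s_i\wedge\sigma)$. By (1), $g(s_{i+1})\le g(s_i)$, with strict inequality if $g$ is meet-subextremal.

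For odd $i$, argue dually with $\sigma=s_{i+1}\cup T'$ and $T'\subseteq V_k\setminus s_i$. Again $g(s_{i+1})\le g(s_i)$, now with strict inequality if $g$ is join-subextremal.

Hence $g(s')\le g(s)$, and by symmetry equality holds. The set $C$ confines each $|s\cap V_k|$ to an interval containing at least two integers, so it is connected by one-element changes. This proves 1°. Since none of the inequalities can be strict, 2° follows. ∎

The functions having a join- or meet-subextremal refinement form a class closed under increasing transformations and pointwise limits. So these operations cannot produce $f$ from the four stronger variants.

The function in Theorem 3 has at most $e^{-cn}2^n$ nonminimizers. The next result shows that exponentially many are needed.

**Lemma 4.** *Let $f$ be subextremal on $\{0,1\}^n$, with set of nonminimizers $Y$. If a set $T$ of at least two minimizers is a tie of every subextremal refinement of $f$, then $|T|\le|Y|^3$.*

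**Proof.** Let $D$ be the down-set of points that majorize no element of $Y$. Put $g=f$ off $D$. On $D$, let $g$ be one-to-one, increasing and less than $\min f$. Then $g$ refines $f$. If $s\wedge\sigma\in D$, then $g(s\wedge\sigma)\le g(\sigma)$. Otherwise $g=f$ at $s$, $\sigma$ and both corners. Thus $g$ is subextremal by (1), so $T$ misses $D$.

By this and the dual argument, each point of $T$ lies in an interval $[y,y']$ with $y<y'$ in $Y$. There are at most $|Y|^2/2$ such intervals. Each splits into complementary pairs, and each pair meets $Y$ because the minimizers form a quasisublattice. So each interval has at most $2|Y|$ points. ∎

## 3. Rigidity of Quasisublattices

In this section $p=n^{-1/3}$, $X_n=X(n,p)$, $n$ is large, and $W$ is an arbitrary quasisublattice contained in $X_n$. All asymptotic estimates depend only on $M$, and not on $W$.

The plan is to attach 162 slightly altered copies to a random point. With high probability they all lie in $W$ or all lie outside it. The points whose copies all lie in $W$ turn out to be locally closed under both meets and joins.

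**Patterns.** Let $G$ be a $3\times3$ array of nine *labels*. The *type* of $A\subseteq G$ is the vector counting its elements in the three rows. Call $A$ a *pattern* if its type is some $z_i$, and call it *lower* (resp., *upper*) if $i$ is even (resp., odd). There are $6\cdot27=162$ patterns. Call $A$ a *parent* of $B$ if they differ in one label and have types $z_i$ and $z_{i+1}$ respectively.

**Lemma 5.** *Each pattern $B$ has exactly two parents $A,A'$. If $B$ is upper (resp., lower), its parents are lower (resp., upper), $B$ is their union (resp., intersection), and their intersection (resp., union) has some type $y_i$. Each pattern can be reached from any other by steps from parent to child.*

**Proof.** If $B$ is upper, it has two labels in the row where its type differs from that of its parents. The parents omit one each, and omitting both gives type $y_i$ by (2). The lower case is dual.

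Along a sequence of steps the rows are changed in turn, each alternately gaining and losing a freely chosen label. Thus each row performs an arbitrary walk on the six-cycle of its nonempty proper subsets. A walk of any prescribed length at least three can end at any subset of the appropriate size. ∎

**Random Copies.** Fix a pattern $A_0$ of type $z_0$. Independently give each coordinate $v\in V_k$ at most one label, taken from row $k$. Label $\gamma$ has probability $p/\bar r$ if $\gamma\in A_0$, and $p/(h-\bar r)$ otherwise. For $s\in L$ and $A\subseteq G$, define

$$s^A_v=\begin{cases}0&\text{if $v$ has a label in }A_0\setminus A,\\ 1&\text{if $v$ has a label in }A\setminus A_0,\\ s_v&\text{otherwise.}\end{cases}$$

Then $s^{A_0}=s$, and $s^A$ is increasing in $A$. If $s$ and $\sigma$ agree on the labelled coordinates, then

$$s^A\vee\sigma^B=(s\vee\sigma)^{A\cup B}\quad\text{and}\quad s^A\wedge\sigma^B=(s\wedge\sigma)^{A\cap B}. \tag{5}$$

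Now let $s$ be uniform on $L$ and independent of the labelling. The coordinates of $s^A$ are independent, and the expectation of $\pi(s^A)$ is the type of $A$. Call $s$ *good* for the labelling if $\pi(s^A)$ is within $\theta$ of the type of $A$ for every $A\subseteq G$. By Hoeffding's inequality,

$$P(s\text{ is not good})\le 2^9\cdot6\exp(-\theta^2p^2n/2h^2)=o(1/n). \tag{6}$$

**Lemma 6. Stability.** *Each of the following events has probability $O(p)$.*

1° *Among the points $s^A$ with $A$ a pattern, some lie in $W$ and some do not.*

2° *Redrawing the labelled coordinates of $s$, uniformly and independently, changes whether $s$ lies in $W$.*

**Proof.** 1°. By the last assertion of Lemma 5, it suffices to show that
$$P(s^A\in W,\ s^B\notin W)=O(p)$$
when $A$ is a parent of $B$. Let their types be $z_i$ and $z_{i+1}$.

The pairs $(s^A_v,s^B_v)$ are independent over $v$. The two entries differ with probability $O(p)$, and $s^B_v$ takes each value with probability at least $1/(2|M|)$. So, conditionally on $s^B=x$, the coordinates of $s^A$ are independent, and coordinate $v$ differs from $x_v$ with some probability $q_v\le q$. Here $q=O(p)$ does not depend on $x$ or $v$.

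Put $m=\lfloor1/q\rfloor$. We construct points $x^1,\dots,x^m$, each having this conditional distribution, no two of which differ from $x$ in the same coordinate. Independently for each $v$, select at most one of the $m$ points, each with probability $q_v$. Give the selected point a value drawn from the conditional distribution of $s^A_v$ given that it differs from $x_v$. Give the others the value $x_v$. Any two of the points then have join $x$ if $A\subset B$, and meet $x$ if $A\supset B$.

Suppose $x\notin W$ and $\pi(x)$ is within $\theta$ of $z_{i+1}$. Then at most one $x^j$ lies in $W$ and has position within $\theta$ of $z_i$. For if two did, their other corner would lie in $W$. But by (2) and (4), its position would be within $3\theta=\eta$ of $y_i$, placing it outside $X_n$.

These $m$ events are therefore disjoint, and they are equally likely. So each has probability at most $1/m=O(p)$. Averaging over $x$ and adding (6) proves 1°.

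2°. First redraw only the coordinates carrying one label $\gamma$, obtaining $\sigma$. Choose a pattern $A$ that differs from $A_0$ at $\gamma$. Then $s^A=\sigma^A$. Both $s$ and $\sigma$ are uniform and independent of the labelling, so 1° applies to each. Hence they lie on the same side of $W$ with probability $1-O(p)$. Repeat this for the nine labels. ∎

**Local Closure.** For a set $J$ of coordinates, the *$J$-face* through $s$ is the set of points that agree with $s$ off $J$.

**Lemma 7. Approximation by a Locally Closed Set.** *There are sets $F,\Gamma\subseteq L$ such that $\mu(W\triangle F)=O(p)$, $\mu(L\setminus\Gamma)=o(1/n)$, and $F$ meets the $J$-face through $s$ in a sublattice whenever $s\in\Gamma$ and $|J|\le\sqrt n$.*

**Proof.** Choose the labelling and an independent uniform point $\tau$. For $s\in L$, let $\tilde s$ agree with $\tau$ on the labelled coordinates and with $s$ elsewhere. The map $s\mapsto\tilde s$ is a lattice morphism. Put
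$$F=\{s:\tilde s^A\in W\text{ for every pattern }A\},\qquad \Gamma=\{s:\tilde s\text{ is good}\}.$$
By both parts of Lemma 6, the expectation of $\mu(W\triangle F)$ is $O(p)$. By (6), that of $\mu(L\setminus\Gamma)$ is $o(1/n)$. Markov's inequality lets us fix the labelling and $\tau$ so that neither quantity exceeds three times its expectation.

Suppose $s\in\Gamma$, $|J|\le\sqrt n$, and $\sigma_1,\sigma_2\in F$ lie in the $J$-face through $s$. Put $u=\tilde\sigma_1$ and $w=\tilde\sigma_2$. Changing coordinates in $J$ moves a position by $O(\sqrt n/(pn))=o(1)$. Since $\tilde s$ is good, Lemma 1 gives

$$(u\wedge w)^D\notin W\ \text{ and }\ (u\vee w)^D\notin W\quad\text{whenever $D$ has some type }y_i. \tag{7}$$

Let $B$ be an upper pattern with parents $A,A'$. The points $u^A$ and $w^{A'}$ lie in $W$. Their meet does not, by (5), (7) and Lemma 5. Hence their join $(u\vee w)^B$ does.

Next let $B$ be a lower pattern. Its parents $A,A'$ are upper, so $(u\vee w)^A$ and $(u\vee w)^{A'}$ lie in $W$ by the preceding paragraph. Their join does not, by (7). Hence their meet $(u\vee w)^B$ does.

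Thus $\sigma_1\vee\sigma_2\in F$. The dual argument, starting with lower patterns, gives $\sigma_1\wedge\sigma_2\in F$. ∎

To pass from local to global closure we use Friedgut's junta theorem, in the form for finite product spaces given by O'Donnell (2014, §10.3). For $F\subseteq M^n$, let $I(F)$ be the sum over $v$ of the fraction of $\{v\}$-faces that meet both $F$ and its complement. This quantity bounds the total influence of $F$ from above.

**Theorem 8. Friedgut (1998).** *For each finite set $M$ and $b,\epsilon>0$, there is a $j$ with the following property. For every $n$ and every $F\subseteq M^n$ with $I(F)\le b$, some set $S$ whose membership depends on at most $j$ coordinates satisfies $\mu(F\triangle S)\le\epsilon$.*

**Theorem 9. Rigidity.** *Let $M$ be a finite modular lattice with at least two elements, and let $\epsilon>0$. For all large $n$, the quasisublattice $X_n\subseteq M^n$ has density at least $1-\epsilon$, and for every quasisublattice $W\subseteq X_n$ there is a sublattice $K$ of $M^n$ with $\mu(W\triangle K)\le\epsilon$.*

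**Proof.** The density bound follows from Lemma 2. Take $F$ and $\Gamma$ from Lemma 7.

If $s\in\Gamma\setminus F$, there is at most one coordinate in which $s$ can be lowered to reach $F$. Otherwise $s$ would be the join of two points of $F$ in a two-coordinate face through $s$. Dually, there is at most one coordinate in which $s$ can be raised to reach $F$.

A $\{v\}$-face meeting both $F$ and its complement contains a point outside $F$ that is comparable with a point of $F$ in that face, since one of the two can be taken to be its least element. Counting these points gives
$$I(F)\le|M|\big(2+n\mu(L\setminus\Gamma)\big)\le3|M|.$$
By Theorem 8, $\mu(F\triangle S)\le\epsilon/4$ for some $S$ that depends only on a set $J$ of boundedly many coordinates.

For $s\in L$, let $K_s$ consist of those $\sigma$ for which the point agreeing with $\sigma$ on $J$, and with $s$ off $J$, lies in $F$. The average of $\mu(K_s\triangle S)$ over $s$ equals $\mu(F\triangle S)$. Since $\mu(\Gamma)\ge\frac12$, some $s\in\Gamma$ has $\mu(K_s\triangle S)\le\epsilon/2$. For large $n$, Lemma 7 shows that this $K_s$ is a sublattice, and
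$$\mu(W\triangle K_s)\le O(p)+\epsilon/4+\epsilon/2\le\epsilon.\qquad∎$$

Conversely, $K\cap X_n$ is a quasisublattice for every sublattice $K$. Up to sets of vanishing density, then, the quasisublattices inside $X_n$ are exactly the sublattices of $M^n$.

## 4. Sharp Bounds for Deletion and Tie-Breaking

**A Gap in the Densities.** The lattice $M^n$ has quasisublattices of every size, since down-sets are quasisublattices. Its proper sublattices, however, have densities bounded away from one. Let $\delta(M)$ be the largest density of a proper sublattice of $M$, and put
$$\lambda(M)=1-(1-\delta(M))^2<1.$$
In particular, $\lambda(\{0,1\})=3/4$. The next lemma uses the standard reduction to pairs of coordinates (Baker and Pixley, 1975).

**Lemma 10.** *If $n\ge2$, every proper sublattice $K$ of $M^n$ has density at most $\lambda(M)$.*

**Proof.** Some projection $K'$ of $K$ on two coordinates is proper. Otherwise, for any $s$ and $v\ne v'$, there is a $k^{vv'}\in K$ agreeing with $s$ at $v$ and $v'$, and then $s=\bigvee_v\bigwedge_{v'\ne v}k^{vv'}\in K$.

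The sections $\{x:(x,y)\in K'\}$ are sublattices of $M$. The $y$ whose section is all of $M$ form a proper sublattice. Thus a fraction at least $1-\delta(M)$ of the sections each omit a fraction at least $1-\delta(M)$ of $M$. Hence $\mu(K)\le\mu(K')\le\lambda(M)$. ∎

Call the least size of a nonempty set whose removal from a nonempty quasisublattice $Q$ leaves a quasisublattice the *deletion number* $\operatorname{del}(Q)$. The unravelling problem asks whether it is always one in Boolean lattices.

**Corollary 11.** *Let $M$ be a finite modular lattice with at least two elements, and let $\epsilon>0$. For all large $n$, the following hold.*

1° *Some quasisublattice $Q\subseteq M^n$ of density at least $1-\epsilon$ has $\operatorname{del}(Q)\ge(1-\lambda(M)-2\epsilon)|M|^n$.*

2° *Every quasisublattice function refining the subextremal function $f_{X_n}$ has a tie of density at least $1-\lambda(M)-2\epsilon$.*

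**Proof.** We may assume $2\epsilon<1-\lambda(M)$. By Theorem 9 and Lemma 10, every quasisublattice in $X_n$ has density at most $\lambda(M)+\epsilon$ or at least $1-\epsilon$. Call those of the second kind *large*. The set $X_n$ itself is large.

For 1°, take an inclusion-minimal large quasisublattice $Q\subseteq X_n$. For 2°, the level sets of the refinement that lie in $X_n$ form a chain from $\emptyset$ to $X_n$. The difference between the first large one and its predecessor is the required tie. ∎

**Theorem 12. Deletion in Distributive Lattices.**

1° *Every quasisublattice $Q$ of a finite distributive lattice, with $N\ge5$ points, satisfies*
$$\operatorname{del}(Q)\le\frac N4\cdot\frac{\log_2N}{\log_2N-2}.$$

2° *As $n\to\infty$, there are quasisublattices $Q_n\subseteq\{0,1\}^n$ with $|Q_n|=(1-o(1))2^n$ and $\operatorname{del}(Q_n)=(\frac14+o(1))|Q_n|$.*

**Proof.** 1°. Embed the lattice in a cube, including one coordinate that is always $0$ and one that is always $1$. Put $P_v=\{s\in Q:s_v=1\}$. Deleting a difference $P_v\setminus P_{v'}$ leaves the intersection of $Q$ with the sublattice $\{s:s_v\le s_{v'}\}$, which is a quasisublattice. It remains to find a small nonempty difference.

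The sets $P_v$ other than $\emptyset$ and $Q$ separate the points of $Q$, so at least $\log_2N$ of them are distinct. If three of these form a chain, then adjoining $\emptyset$ and $Q$ gives four nonempty differences that partition $Q$. One has at most $N/4$ points.

Otherwise, the minimal ones and the nonminimal ones form two antichains, one of which has size $a\ge\frac12\log_2N>1$. Its $a(a-1)$ differences are nonempty, and each point of $Q$ lies in at most $a^2/4$ of them. So one has at most $Na/(4(a-1))$ points, which gives the bound.

2°. Combine 1° with Corollary 11 for $M=\{0,1\}$. ∎

**Theorem 13. Tie-Breaking on the Cube.** *For $n\ge2$, every subextremal function on $\{0,1\}^n$ is refined by a quasisublattice function whose ties have density at most $1/4$. No smaller constant works for all large $n$.*

**Proof.** The second assertion is 2° of Corollary 11. For the first, let $\psi(s)$ be $0,1,2$ or $3$ according as $(s_1,s_2)$ is $(0,0),(0,1),(1,1)$ or $(1,0)$. The nonempty level sets of $\psi$ are $\{s_1=s_2=0\}$, $\{s_1=0\}$, $\{s_1\le s_2\}$ and the whole cube. Each such set $K$ is a sublattice. It also contains a corner of $s,\sigma$ whenever $\sigma\in K$, namely the meet if $\sigma_1=0$ and the join otherwise.

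Let $f$ be subextremal. For small $\epsilon>0$, the function $f+\epsilon\psi$ refines $f$ and its ties have density at most $1/4$. Its level sets have the form
$$W=\{f<t\}\cup(\{f=t\}\cap K).$$
Suppose $s,\sigma\in W$ and $f(s)\le f(\sigma)$. If $f(s)=t$, both corners lie in $K$ and one has value at most $t$, so it lies in $W$.

If $f(s)<t$, then either some corner has value at most $f(s)$, and so lies in $W$, or both have value at most $f(\sigma)$. In the latter event both lie in $W$ if $f(\sigma)<t$. If instead $f(\sigma)=t$, then $\sigma\in K$, so one corner lies in $K$ and hence in $W$. ∎

**Modular Lattices.** The upper bounds in Theorems 12 and 13 have no analogue, with any constant below one, for modular lattices.

**Theorem 14. Deletion and Tie-Breaking in Modular Lattices.** *For each $\epsilon>0$ there are arbitrarily large finite modular lattices $L$ with the following properties.*

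1° *Some quasisublattice $Q\subseteq L$ has $\operatorname{del}(Q)\ge(1-\epsilon)|L|$.*

2° *For some two-valued subextremal function on $L$, every quasisublattice function refining it has a tie of density at least $1-\epsilon$.*

**Proof.** By Corollary 11, it suffices to find modular lattices with $\delta(M)$ arbitrarily small. Let $M$ be the subspace lattice of the projective plane over the field of prime order $q$. It has $2(q^2+q+1)+2$ elements.

Four points with no three collinear generate, under meets and joins, the subplane over the prime field. Here this is the whole plane, so a proper sublattice contains no such quadruple.

A set of points with no such quadruple lies on a line, apart from at most one point. To see this, take a line containing as many of the points as possible, and suppose two points lie off it. If it contains at least three points of the set, two of them avoid the line through the two outside points, giving a quadruple. If it contains only two, then no three points of the set are collinear, again giving a quadruple.

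A proper sublattice therefore contains at most $q+2$ points and, dually, at most $q+2$ lines. Hence $\delta(M)\le(q+3)/(q^2+q+2)$, which tends to zero. ∎
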